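# Optimal Streaming Ratios in poly(k) Memory for Sums of a Bounded Monotone Function on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming guarantees for non-submodular functions are usually stated through the diminishing-return (DR) ratio, and they are void when that ratio is zero. We study weighted sums of copies of a fixed bounded monotone function $\varphi$ on $\mathbf Z_+^d$, under a cardinality constraint $k$ on the integer lattice, where each item arrives with its contribution to each term. No submodularity or concavity is assumed. For every such $\varphi$ we characterize the optimal one pass ratio $\rho_\varphi$ for large $k$. A deterministic algorithm attains $\rho_\varphi-\epsilon$ while storing $k^{O(1)}$ items, provided that a large enough constant number of copies of each item is available. The exponent depends on $\varphi$ and $\epsilon$, and the algorithm uses a large input-independent table. Attaining $\rho_\varphi+\epsilon$ on $n$ items requires $\Omega(\epsilon^2n/k^3)$ bits for large $n$. We also determine when $\rho_\varphi>0$, and show that $\rho_\varphi=1/2$ for every threshold function, although its DR ratio is zero once the threshold is at least two.

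**Keywords:** Streaming algorithm · Cardinality constraint · Non-submodular maximization · Integer lattice · Space lower bound

## 1 Introduction

A monotone function $f:\mathbf Z_+^E\to\mathbf R_+$ is *DR-submodular* if the gain from one more copy of an item never grows as the solution grows. It has *DR ratio* at least $\gamma$ if this gain grows by a factor of at most $1/\gamma$ [14]. In the streaming model the items of $E$ arrive in an adversarial order, and only a few can be kept. For this setting, Liu, Chen, Wang and Wu [15] gave a one pass $(1-2^{-\gamma}-\epsilon)$-approximation under a cardinality constraint.

Such a guarantee leaves open what the best ratio for a given kind of objective is. Consider budget allocation [2,17], where a customer responds with a probability that depends on the number of advertisements seen. If three exposures are needed, then $\gamma=0$. If the response curve is S-shaped, then $\gamma$ can be arbitrarily small. We ask for the optimal one pass ratio of *every* response function, including multivariate ones with complementary arguments.

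Fix a monotone $\varphi:\mathbf Z_+^d\to[0,1]$ with $\varphi(\mathbf 0)=0$ and $\varphi\not\equiv0$. A *$\varphi$-instance* has a set $E$ of $n$ items and $m$ targets with weights $\omega_j>0$. Item $e$ has a *type* $a_j(e)\in\{0,1,\dots,d\}$ at target $j$, where type $0$ means no effect. Let $\chi_a$ be the $a$-th unit vector and $\chi_0=\mathbf 0$. The problem is

$$
\begin{aligned}
\max\ & f(\boldsymbol x)=\sum_{j=1}^m\omega_j\,\varphi\Big(\sum_{e\in E}x(e)\chi_{a_j(e)}\Big)\\
\text{s.t. }& \|\boldsymbol x\|_1\le k,\quad \boldsymbol x\le\mathbf B,\quad \boldsymbol x\in\mathbf Z_+^E .
\end{aligned}\tag{1}
$$

This covers finitely many different response functions, by averaging them on disjoint sets of types. It also covers items that contribute one of finitely many vectors $\boldsymbol v_a\ge\mathbf 0$, by using $\varphi(\sum_a z_a\boldsymbol v_a)$.

**Our Contribution.** We associate with $\varphi$ a number $\rho_\varphi$, its *planting ratio* (Definition 2). For every $\epsilon>0$ there are constants $R,C,k_0$, depending on $\varphi$ and $\epsilon$, such that the following hold for all $k\ge k_0$.

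- A deterministic one pass algorithm stores at most $k^C$ items and has ratio $\rho_\varphi-\epsilon$ on all $\varphi$-instances with $B(e)\ge R$ for every $e$ (Theorem 3).
- For large $n$, every randomized one pass algorithm with ratio $\rho_\varphi+\epsilon$ needs $\Omega(\epsilon^2n/k^3)$ bits, even with unit weights and $O(\log n)$ targets (Theorem 4).

Thus, for every bounded monotone response function, memory polynomial in $k$ is asymptotically as good as any memory sublinear in $n$. Theorem 5 adds a criterion for $\rho_\varphi>0$, the bound $\rho_\varphi\ge1/2$ for S-shaped curves, and the exact value $1/2$ for thresholds.

The algorithm compares thresholds with *prices* instead of marginal gains. The prices solve a linear program, and the proof has two main steps. First, a martingale argument turns any solution of the program into a streaming algorithm that respects the budget. Second, we turn any dual solution into a hard distribution of nearly the same value.

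The result has the following limits. The algorithm reads the types of the items, so a value oracle alone does not suffice. Its price table depends only on $(\varphi,k,\epsilon)$, has size exponential in a polynomial of $k$, and is not charged as memory. The lower bound allows such tables too. If $\varphi$ depends only on which coordinates are nonzero, then $R=1$ and every box is allowed. In general the condition on $\mathbf B$ cannot be dropped (Sect. 7). We do not know whether $O(k)$ items suffice, and we give no closed form for general $\rho_\varphi$.

### 1.1 Additional Related Work

**Integer Lattice.** Soma et al. [17] and Soma and Yoshida [18] obtained offline ratios equal or arbitrarily close to $1-1/e$ for monotone submodular functions on the lattice. Barman, Fawzi and Fermé [4] found the optimal polynomial-time offline ratio for the set version of (1) when $\varphi$ is univariate, concave and sublinear.

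**Streaming Model.** For monotone submodular set functions, Badanidiyuru et al. [3] obtained $1/2-\epsilon$. Feldman et al. [10] proved that beating $1/2$ needs memory linear in $n$ for a large fixed $k$. Hajiaghayi, Mittal and Monemizadeh [11] recently obtained $1/2-\epsilon$ for a knapsack constraint. The dependence of memory on $k$ can change the optimal ratio. Over a matroid of rank $k$, memory $k^{O(k)}$ gives $1/2-\epsilon$ [12], whereas $k\,\mathrm{polylog}(n)$ bits give only about $0.3178$ [11].

**Non-submodular Functions.** Wang et al. [20] obtained $1-2^{-\gamma}-\epsilon$ for set functions, and [15] extended this to the lattice. Elenberg et al. [8] showed that a constant submodularity ratio, which is a weaker assumption, does not give a constant approximation in adversarial order with sublinear memory. We know of no earlier publication that determines the one pass ratio for arbitrary response functions.

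**Techniques.** We use the threshold rule and the lazy guessing of $OPT$ from [3], small fractional steps as in [1], and branching over thresholds as in [12]. Load-dependent prices come from online allocation [7]. Mixing the solutions of two adjacent multipliers goes back to [13]. Hiding optimal items among look-alikes is the method of [10,12], and Definition 1 is a variant of the tangent sequences of decoupling theory [6]. Characterizing a ratio by converting gap examples into hard instances follows Raghavendra [16] and Vondrák [19]. The dichotomies in [5,9] do this for streams of constraints, which is a different problem.

Section 2 defines the planting ratio and the price program. Section 3 gives the algorithm when $OPT$ is approximately known, and Sect. 4 bounds the value of the program. Section 5 removes the knowledge of $OPT$. Section 6 proves the lower bound, and Sect. 7 treats specific functions.

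## 2 Preliminaries

**Notations.** Write $[k]=\{1,\dots,k\}$, and let $OPT$ be the optimum of (1). An item arrives with an identifier, its bound $B(e)\ge1$, and its *column*, which is the list of triples $(j,\omega_j,a_j(e))$ with $a_j(e)\ne0$. Storing an item means storing these data. The output is a list of identifiers with multiplicities. For a sequence $h$, the prefix before position $t$ is $h_{<t}$.

**Definition 1 (Planted Process).** *A planted process of length $k$ is a finitely supported random sequence $(X_i,Y_i)_{i\in[k]}$, where $X_i$ is a probability distribution on $\{0,\dots,d\}$, $Y_i\in\{0,\dots,d\}$, and*
$$\Pr[Y_i=a\mid X_1,\dots,X_i]=X_i(a)\quad\text{for all } i,a.$$

We call $i$ a *layer*. The condition does not involve $Y_1,\dots,Y_{i-1}$, so the $Y_i$ may be strongly correlated.

A *selection* is a list of pairs $(i_l,x_l)$ of a layer and a positive integer, with $\sum_lx_l\le k$. Layers may repeat. Its *value* is $\mathbb E\,\varphi(\sum_lx_l\chi_{Z_l})$, where, given $X_1,\dots,X_k$, the *draws* $Z_l\sim X_{i_l}$ are independent.

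**Definition 2 (Planting Ratio).** *For $k$ large enough that the denominator can be positive, let*
$$\rho_\varphi(k)=\inf\frac{\text{largest value of a selection}}{\mathbb E\,\varphi(\sum_i\chi_{Y_i})},\qquad \rho_\varphi=\limsup_{k\to\infty}\rho_\varphi(k),$$
*where the infimum is over planted processes of length $k$ with positive denominator.*

A deterministic process that lists the best vector of norm at most $k$ shows that $\rho_\varphi(k)\le1$.

**Saturation.** Say that $\varphi$ *saturates at $R$* if $\varphi(\boldsymbol z)=\varphi(\boldsymbol z\wedge R\mathbf 1)$ for all $\boldsymbol z$.

**Lemma 1.** *For every $\eta\in(0,1)$ there is an $R$ with $\varphi(\boldsymbol z\wedge R\mathbf 1)\ge(1-\eta)\varphi(\boldsymbol z)$ for all $\boldsymbol z$.*

*Proof.* By Dickson's lemma, every subset of $\mathbf Z_+^d$ has finitely many minimal elements. Hence $\varphi$ has a least positive value, and there are only finitely many distinct sets $\{\varphi\ge(1-\eta)^i\}$ with $i\ge0$. Let $R$ bound all coordinates of their minimal elements. Truncation at $R$ preserves membership in each of these sets. ∎

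In the rest of this section and in Sects. 3 and 4, $\varphi$ saturates at $R$ and $B(e)\ge R$ for all $e$. Any vector of norm at most $k$ can then be truncated to a feasible one of equal value. Constants in $O(\cdot)$ depend only on $\varphi$. We take $\epsilon$ small in terms of $\varphi$, and $k$ large in terms of $\varphi$ and $\epsilon$.

A type $a\in[d]$ is *inert* if $\varphi(t\chi_a)=0$ for all $t$, and *active* otherwise. Let $A$ be the set of active types and $\theta=\min_{a\in A}\varphi(R\chi_a)$, with $\theta=1$ if $A=\emptyset$.

**The Price Program.** Set
$$L=\lceil1/\epsilon\rceil,\qquad \delta=k^{-4L},\qquad \kappa=\lfloor(1-\epsilon)k\rfloor,\qquad K=\kappa/\delta .$$
The algorithm will fill at most $K$ slots with items, each slot having mass $\delta$. We need three objects.

- A *word* is an $h\in(A\cup\{0\})^K$. It records the types that one target sees in the slots.
- A *plan* is an $\boldsymbol s\in\mathbf Z_+^K$ with $\|\boldsymbol s\|_1\le k$. Write $\varphi(\boldsymbol s,h)=\varphi(\sum_ts_t\chi_{h_t})$.
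- A *claim* is a pair $(t,a)\in[K]\times A$. It represents an optimal item of type $a$ that is priced just before slot $t$. For a multiset $o$ of at most $dR$ claims, write
$$\varphi^+(o)=\varphi\Big(\sum_{(t,a)\in o}\chi_a+R\sum_{a\text{ inert}}\chi_a\Big).$$

The variables are a real $\lambda$, a probability distribution $\pi$ on plans, and prices $u(g,a)\ge0$ for $a\in A$ and prefixes $g$ of length less than $K$. Put $u(g,0)=0$. The program maximizes $\lambda$ subject to
$$\lambda\varphi^+(o)+\delta\sum_{t=1}^Ku(h_{<t},h_t)\le\sum_{\boldsymbol s}\pi_{\boldsymbol s}\varphi(\boldsymbol s,h)+\sum_{(t,a)\in o}u(h_{<t},a)\quad\text{for all }h,o.\tag{2}$$

Its dual minimizes $\lambda$ over weights $w(h,o)\ge0$ subject to
$$\sum_{h,o}w(h,o)\varphi^+(o)=1,\qquad \sum_{h,o}w(h,o)\varphi(\boldsymbol s,h)\le\lambda\quad\text{for every plan }\boldsymbol s,\tag{3}$$
$$\sum_{h,o}w(h,o)\sum_{(t,a)\in o}\psi(h_{<t},a)\le\delta\sum_{h,o}w(h,o)\sum_{t:h_t\ne0}\psi(h_{<t},h_t)\quad\text{for all }\psi\ge0.\tag{4}$$
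Condition (4) amounts to one inequality for each pair $(g,a)$.

The primal is feasible with $\lambda=0$ and $u=0$. The dual is also feasible: give the zero word $R$ claims $(1,a)$ for each $a\in A$, normalize its weight, and put enough weight on claim-free words starting with each $a\in A$. So both programs have the same finite optimum $\lambda^*\ge0$. Fix optimal solutions $(u,\pi)$ and $w$.

## 3 Streaming Algorithm with Known *OPT*

Assume that $OPT>0$ and that a number $v$ with $OPT\le v\le2\,OPT$ is given.

**Overview of Algorithm.** A run maintains a list $H$ of items, with repetitions allowed. Let $h^j$ be the sequence of their types at target $j$, with inert types replaced by $0$. Define
$$P(H,e)=\sum_{j:\,a_j(e)\in A}\omega_j\,u(h^j,a_j(e)),\qquad \mathrm{paid}(H)=\delta\sum_{t=1}^{|H|}P(H_{<t},H_t).$$
Pad each $h^j$ with zeros, apply (2) with $o=\emptyset$, and sum with the weights $\omega_j$. This gives
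$$\mathrm{paid}(H)\le OPT\le v\quad\text{whenever }|H|\le K.\tag{5}$$

Set
$$r=\lceil400/\epsilon^3\rceil,\qquad q=\lceil2\kappa/r\rceil,\qquad\tau=\frac{\epsilon^2v}{32qr}.$$
A *script* is a sequence of $r$ pairs of integers $(j_i,\ell_i)$ with $0\le j_i\le r$, $\ell_i\ge0$ and $\sum_i\ell_i<K$. Its $i$-th step appends $\ell_i$ items whose price is at least $j_i\tau$. We run all scripts.

**Algorithm 1.** Price-Sieve($v$)

```
for every script, in parallel:
    H ← empty list;  i ← 1
    for each arriving item e:
        repeat
            while i ≤ r and |H| = ℓ_1 + ... + ℓ_i:  i ← i + 1
            if i ≤ r and P(H,e) ≥ j_i·τ:  append e to H
            else:  leave e and wait for the next item
return the best feasible vector supported on one of the lists H
```

**Lemma 2.** *Let $O$ be a multiset of at most $(1-\epsilon)\kappa$ items. Some script ends with a list $H$ that has prefixes $H^{(e)}$, one for each member $e$ of $O$, such that*
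$$\sum_{e\in O}P(H^{(e)},e)\le\mathrm{paid}(H)+\epsilon v .$$

*Proof.* We construct a random script and show that it succeeds with positive probability. For the construction, put $P(H,e)=0$ when $|H|\ge K$. Then (5) holds for lists of every length.

Order $O$ by arrival, and extend it by infinitely many dummy copies of the last item of the stream. Members will be *settled* in this order. We maintain the invariant that the run has not left the item of any unsettled member. The construction stops when all of $O$ is settled, or after $r$ steps.

*One step.* Let the *batch* be the next $q$ unsettled members. For a threshold $j\tau$, imagine continuing the run with that threshold until the first of two events.

1. It has appended $q/\delta$ items. Call $j$ *full*. The corresponding step is $(j,q/\delta)$, and it settles the batch members whose items the run has left.
2. It leaves the item of the last batch member, after appending $\ell<q/\delta$ items. Call $j$ *short*. The corresponding step is $(j,\ell)$, and it settles the whole batch.

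In the second case the actual step ends at its $\ell$-th append, or at once if $\ell=0$. So it has not left the item of the last batch member, and the invariant holds in both cases. Every newly settled member was left by the imagined run. Its price was therefore below $j\tau$ at some prefix of the new list, and we take that prefix as $H^{(e)}$.

Let $\mu$ be $\delta$ times the number of items appended in the step, let $\sigma$ be the number of members settled, and let $\Delta=\mu-\sigma$. The step pays at least $j\tau\mu$, and the settled prices total at most $j\tau\sigma$. Moreover $\mu+\sigma\ge q$ and $|\Delta|\le q$. A full step has $\Delta\ge0$ and a short step has $\Delta<0$.

*Choosing the step.* If $r$ is full, take it and call the step a *top* step. Otherwise, since $0$ is always full, there is a full $j$ such that $j+1$ is short. Choose randomly between these two so that $\Delta$ has conditional mean zero, and call $j\tau$ the *base* of the step.

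A top step pays at least $r\tau q=\epsilon^2v/32$. By (5) there are at most $32/\epsilon^2$ top steps. Over the other steps, define the martingale sums
$$S_1=\sum\Delta,\qquad S_2=\sum\text{base}\cdot\Delta .$$
Clearly $\mathbb ES_1^2\le rq^2$. Conditionally on the past, $\mathbb E|\Delta|=2\,\mathbb E\Delta^+$, and $\text{base}\cdot\Delta^+$ is at most the payment of the step. Hence
$$\mathbb ES_2^2\le r\tau q\cdot2\,\mathbb E\sum\text{base}\cdot\Delta^+\le2r\tau qv=\epsilon^2v^2/16 .$$
By Chebyshev's inequality, with probability at least $1/2$ both $|S_1|\le2q\sqrt r$ and $|S_2|\le\epsilon v/2$. Fix such an outcome.

*The outcome is a valid script.* At most $|O|+q$ members are settled. Since $q\le3\kappa/r$, the total mass satisfies
$$\delta|H|\le|O|+q\big(1+2\sqrt r+32/\epsilon^2\big)<\kappa .$$
So $|H|<K$, and also $\sum\sigma<\kappa$. Then $\sum(\mu+\sigma)<2\kappa\le rq$. Thus fewer than $r$ steps were made, and all of $O$ is settled. Pad the script with steps $(0,0)$.

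*The prices.* The settled prices exceed $\mathrm{paid}(H)$ by at most $-\sum\text{threshold}\cdot\Delta$. Top steps contribute at most $0$ to this, and the threshold of a short step exceeds its base by $\tau$. So the excess is at most $-S_2+\tau\sum\sigma\le\epsilon v/2+\tau\kappa\le\epsilon v$. Dropping the dummies only lowers the sum of prices. ∎

**Theorem 1.** *Suppose that $\varphi$ saturates at $R$, that $B(e)\ge R$ for all $e$, and that $k$ is large. Algorithm 1 has ratio $\min\{\lambda^*,1\}-O(\epsilon)$ and stores at most $K((r+1)K)^r$ items.*

*Proof.* View an optimal vector as a multiset. If it has more than $\lfloor(1-\epsilon)\kappa\rfloor\ge(1-3\epsilon)k$ members, keep a uniformly random submultiset of that size. Each member is dropped with probability at most $3\epsilon$. By saturation, the value at each target is attained by at most $dR$ members. So some $O$ with $|O|\le(1-\epsilon)\kappa$ has $f(O)\ge(1-3dR\epsilon)OPT$.

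Take $H$ from Lemma 2. For each target $j$ and each $a\in A$, choose $R$ members of $O$ that have type $a$ at $j$, or all of them if there are fewer. Let $o^j$ consist of the claims $(|H^{(e)}|+1,a)$ of the chosen members. Then $\varphi^+(o^j)$ is at least the value of $O$ at $j$.

Apply (2) to the padded word $h^j$ and to $o^j$, and sum with the weights $\omega_j$. A plan assigns multiplicities to the items of $H$, and restoring inert types cannot lower its value. So the output $\boldsymbol y$ satisfies
$$\lambda^*f(O)+\mathrm{paid}(H)\le f(\boldsymbol y)+\sum_{e\in O}P(H^{(e)},e).$$
Lemma 2 now gives $f(\boldsymbol y)\ge\lambda^*f(O)-2\epsilon\,OPT$. There are at most $((r+1)K)^r$ scripts, and each stores fewer than $K$ items. ∎

## 4 The Value of the Price Program

We show that $\lambda^*\ge\rho_\varphi-O(\epsilon)$. We may assume $\lambda^*\le1$.

Condition (4) resembles Definition 1, with one important difference. It controls a claim given the slots *before* it, whereas $Y_i$ must be controlled given the *current* distribution $X_i$ as well. We repair this by moving claims back in time. For words with few nonzero entries that is impossible, so we hide their claims in a large population of nearly untouched targets. A choice of scale makes the intermediate case negligible.

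Write $w(h)=\sum_ow(h,o)$, and let $w[g]$ be the total weight of the words that begin with $g$. The *weight* of a collection of claims counts each claim of $(h,o)$ with weight $w(h,o)$. Let $N(h)$ be the number of nonzero entries of $h$.

**Lemma 3.** *There is a $D=k^{4i-2}$ with $i\in[L]$ such that*
$$\xi:=\sum_{h:\,N(h)>D/k^2}w(h)\,\delta\min\{N(h),D\}=O(\epsilon).$$

*Proof.* Choose $\lfloor k/R\rfloor$ slots independently and uniformly, and put $R$ copies on each. This plan meets a nonzero entry of $h$ with probability at least
$$1-e^{-\delta N(h)/(2R)}\ge\frac{\min\{\delta N(h),1\}}{4R},$$
and in that case its value on $h$ is at least $\theta$. By (3),
$$M:=\sum_hw(h)\min\{\delta N(h),1\}\le4R/\theta .$$
The $L$ ranges $(D/k^2,Dk^2]$ are disjoint and contained in $(0,1/\delta]$. So for one of them, the words with $N(h)$ in that range contribute at most $M/L$ to $\xi$. A word with $N(h)>Dk^2$ has $\delta D\le\min\{\delta N(h),1\}/k^2$. Hence $\xi\le M/L+M/k^2$. ∎

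Fix this $D$, and split $[K]$ into $J=K/D$ consecutive *blocks* of length $D$. Let $N_{b,a}(h)$ count the entries $a$ of $h$ in block $b$.

Block $b$ is *early* for $h$ if the preceding blocks contain fewer than $D$ nonzero entries, and *late* otherwise. Positions and claims are early or late according to their block. A word is *light* if $N(h)\le D/k^2$, in which case all its blocks are early. Put
$$\beta_{b,a}=\delta\sum_{h\text{ light}}w(h)N_{b,a}(h).$$

**Lemma 4.** *One can randomly delete claims of expected weight $O(\epsilon)$, and assign the others to blocks, so that the following hold for all $b\in[J]$ and $a\in A$.*

1. *Among the words for which $b$ is early, the claims of type $a$ assigned to $b$ have expected weight at most $\beta_{b,a}$.*
2. *Let $g$ be a prefix consisting of $b$ blocks, for which $b$ is late. Among the words beginning with $g$, the claims of type $a$ assigned to $b$ have weight at most $\delta N_{b,a}(g)\,w[g]$.*

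*Proof.* Whether position $t$ is early is determined by $h_{<t}$, so this condition may be used in (4).

Early claims stay in their own block. Let $c_{b,a}$ be the weight of the early claims of type $a$ in block $b$. By (4),
$$c_{b,a}\le\delta\sum_{h:\ b\text{ early for }h}w(h)N_{b,a}(h).$$
The light words contribute exactly $\beta_{b,a}$ to the right side. Any word has at most $2\min\{N(h),D\}$ nonzero entries in its early blocks. Hence $\sum_{b,a}(c_{b,a}-\beta_{b,a})^+\le2\xi$. When $c_{b,a}>\beta_{b,a}$, keep each of these claims with probability $\beta_{b,a}/c_{b,a}$. This deletes expected weight at most $2\xi$.

For a late claim $(t,a)$, let $p$ be the number of late occurrences of $a$ in $h_{<t}$. Delete the claim if $p\le D$. A word has at most $d(D+1)$ nonzero entries that are among the first $D+1$ late occurrences of their type, and it has none unless $N(h)\ge D$. By (4), the deleted weight is at most $2d\xi$.

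If $p>D$, assign the claim to the block $b$ containing the $(p-D)$-th late occurrence of $a$. That block is late, so property 1 is unaffected. The $p$-th late occurrence is at least $D$ positions further on, and hence beyond block $b$. Thus $h_{<t}$ contains the first $b$ blocks of $h$.

We may therefore apply (4) to the indicator that $h_{<t}$ begins with $g$, the type is $a$, and the rule assigns $(t,a)$ to $b$. An entry $h_t=a$ satisfies this condition only if it is a $(p+1)$-th late occurrence for which the $(p-D)$-th lies in block $b$. Each word has at most $N_{b,a}(g)$ such entries. This proves property 2. ∎

**Theorem 2.** *If $\varphi$ saturates and $k$ is large, then $\lambda^*\ge\rho_\varphi-O(\epsilon)$.*

*Proof.* For every sufficiently large $k'$ we construct a planted process of length $k'$ whose ratio is at most $\lambda^*+O(\epsilon)$. Let $Q=\lfloor k'/(J+1)\rfloor$, and assume $Q\ge\max\{dR,5/\epsilon\}$. Give $Q$ consecutive layers to each of the blocks $0,1,\dots,J$, where block $0$ is new. The remaining layers always have type $0$.

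*The process.* Let $W_0$ be the total weight of the pairs $(h,o)$, which we call *original*. Add a *blank* pair, with the zero word and no claims, of weight $W-W_0$. We will let $W\to\infty$ with all else fixed.

Sample a pair with probability proportional to its weight, and apply Lemma 4. Give an original pair, in addition, $R$ claims of every inert type in block $0$.

Let $W_b\in[W-W_0,W]$ be the weight of the pairs for which $b$ is early. For a layer $i$ of block $b$, set
$$
X_i(a)=\begin{cases}
RW_0/(QW)& b=0,\ a\text{ inert},\\
\beta_{b,a}/(QW_b)& b\ge1\text{ early for }h,\ a\in A,\\
\delta N_{b,a}(h)/Q& b\ge1\text{ late for }h,\ a\in A,
\end{cases}
$$
and put the remaining probability on type $0$. This is a distribution for large $W$, because $\delta D\le1$. Place the at most $dR$ claims of each block on distinct, uniformly random layers of that block. Let $Y_i$ be the type placed on layer $i$, or $0$ if there is none.

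For $b\ge1$, partition the sample space into *cells*. One cell is the event that $b$ is early, and the rest is divided according to the first $b$ blocks of $h$. For $b=0$ use a single cell. If layer $i$ belongs to block $b$, then $X_1,\dots,X_i$ are constant on each cell. By Lemma 4, and directly for $b=0$,
$$\Pr[Y_i=a\mid\text{cell}]\le X_i(a)\qquad(a\ne0).$$
The deficits sum to at most $\Pr[Y_i=0\mid\text{cell}]$. So we obtain equality by randomly changing $Y_i=0$ to nonzero types. The result is a planted process. By (3), Lemma 4, monotonicity and $\varphi\le1$,
$$W\cdot\mathbb E\,\varphi\Big(\sum_i\chi_{Y_i}\Big)\ge1-O(\epsilon).\tag{6}$$

*The value of a selection.* Fix a selection $(i_l,x_l)_l$. We may assume that $x_l\le R$ and that each $i_l$ lies in a block $b_l$.

Call a nonzero draw *faint* if its block is $0$ or early. Given the pair, each draw is faint with probability at most a constant times $1/W$. After multiplication by $W$, faint draws on original pairs therefore contribute $o(1)$. So does the event of two or more faint draws on the blank pair. A single inert draw is worth nothing. Thus $W$ times the value of the selection tends to
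$$
U=\sum_{h\text{ not light}}w(h)\,\mathbb E\Big[\varphi\Big(\sum_{l:\,b_l\text{ late}}x_l\chi_{Z_l}\Big)\,\Big|\,h\Big]
+\sum_{h\text{ light}}w(h)\sum_{l:\,b_l\ge1}\sum_{a\in A}\frac{\delta N_{b_l,a}(h)}{Q}\varphi(x_l\chi_a).
$$
The second term is the contribution of the blank pair, with $\beta_{b,a}$ written out.

*Imitating the selection by a plan.* Form a random $\boldsymbol s\in\mathbf Z_+^K$ as follows. Independently for each $l$ with $b_l\ge1$, with probability $\delta D/Q$, add $x_l$ to a uniformly random slot of block $b_l$. Since $J,Q\ge5/\epsilon$,
$$\mathbb E\|\boldsymbol s\|_1\le\frac{k'\delta D}{Q}=\frac{k'\kappa}{JQ}\le\kappa\Big(1+\frac1J\Big)\Big(1+\frac1Q\Big)\le\Big(1-\frac\epsilon2\Big)k.\tag{7}$$

On a word $h$, index $l$ yields type $a$ with probability $\delta N_{b_l,a}(h)/Q$, independently over $l$. If $h$ is not light, monotonicity shows that $\mathbb E\varphi(\boldsymbol s,h)$ is at least the coefficient of $w(h)$ in $U$.

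If $h$ is light, the expected number of indices yielding a nonzero type is at most $k'\delta D/(k^2Q)\le1/k$. Counting only outcomes with exactly one such index, $\mathbb E\varphi(\boldsymbol s,h)$ is at least $1-1/k$ times the coefficient of $w(h)$ in $U$. With $F(\boldsymbol s)=\sum_hw(h)\varphi(\boldsymbol s,h)$, we conclude that
$$(1-1/k)\,U\le\mathbb EF(\boldsymbol s).$$

If $\|\boldsymbol s\|_1\le k$, then $F(\boldsymbol s)\le\lambda^*$ by (3). Otherwise, split the support of $\boldsymbol s$ into at most $3R\|\boldsymbol s\|_1/k$ groups of at most $\lfloor k/R\rfloor$ slots. Putting $R$ copies on each slot of a group gives a plan. So by (3), the words that are nonzero somewhere on a group weigh at most $1/\theta$. Hence $F(\boldsymbol s)\le3R\|\boldsymbol s\|_1/(\theta k)$ in this case.

The variance of $\|\boldsymbol s\|_1$ is at most $Rk$. By (7), $\Pr[\|\boldsymbol s\|_1>k]\le4R/(\epsilon^2k)$ and $\mathbb E\|\boldsymbol s\|_1^2\le2k^2$. The Cauchy–Schwarz inequality gives
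$$\mathbb EF(\boldsymbol s)\le\lambda^*+O\big(1/(\epsilon\sqrt k)\big)\le\lambda^*+\epsilon .$$

There are finitely many selections, so the convergence as $W\to\infty$ is uniform over them. Together with (6), this gives $\rho_\varphi(k')\le\lambda^*+O(\epsilon)$. ∎

## 5 The One Pass Streaming Algorithm

We first continue with a saturating $\varphi$, and simulate Algorithm 1 for all $v\in\{2^i:i\in\mathbf Z\}$. Let $\alpha$ be the largest value of $\sum_{j:a_j(e)\in A}\omega_j$ over the items seen so far.

Taking $R$ copies of one item shows that $OPT\ge\theta\alpha$. So guesses below $\theta\alpha$ can be discarded.

Constraint (2) with $o=\emptyset$ gives $u\le1/\delta$, so every price so far is at most $\alpha/\delta$. Call $v$ *dormant* if its step size $\tau$ exceeds $\alpha/\delta$. For a dormant guess, every comparison with a positive threshold has failed, and every comparison with threshold zero has succeeded. All dormant guesses are therefore in the same state, and one copy represents them.

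**Algorithm 2.** One-Pass-Price-Sieve

```
α ← 0;  start one shared copy of Algorithm 1 for the dormant guesses
for each arriving item e:
    update α
    discard all guesses v < θα
    for each remaining guess v that has just ceased to be dormant:
        give v its own duplicate of the shared copy
    feed e to all copies
return the best of their outputs
```

**Theorem 3.** *Let $\varphi:\mathbf Z_+^d\to[0,1]$ be monotone and nonzero with $\varphi(\mathbf 0)=0$, and let $\epsilon_0\in(0,1)$. There are $R,C,k_0$ such that for every $k\ge k_0$, a deterministic one pass algorithm has ratio $\rho_\varphi-\epsilon_0$ on all $\varphi$-instances with $B(e)\ge R$ for every $e$. Apart from its input-independent price table, it stores at most $k^C$ items and numbers. If $\varphi$ saturates at $R_0$, one can take $R=R_0$.*

*Proof.* Take $R$ from Lemma 1 with $\eta=\epsilon_0/4$, or $R=R_0$ in the saturating case. Put $\bar\varphi(\boldsymbol z)=\varphi(\boldsymbol z\wedge R\mathbf 1)$. Then $(1-\eta)\varphi\le\bar\varphi\le\varphi$, so $\rho_{\bar\varphi}\ge(1-\eta)\rho_\varphi$.

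Run Algorithm 2 for $\bar\varphi$. The guess between the optimum for $\bar\varphi$ and twice that optimum is never discarded. By Theorems 1 and 2, the ratio for $\varphi$ is at least $(1-\eta)^2\rho_\varphi-O(\epsilon)$. The hidden constant depends only on $\bar\varphi$, so we can choose $\epsilon$ to make the last term at most $\epsilon_0/2$.

The guesses that have their own copy satisfy $\theta\alpha\le v\le32qr\alpha/(\epsilon^2\delta)$, so there are $O(\log K)$ of them. Since $K\le k^{4L+1}$, the memory bound follows from Theorem 1 with $C=O(\epsilon^{-4})$. ∎

## 6 The Matching Lower Bound

In this section the algorithm may use its bits in any way, with unlimited computation and free randomness.

**Theorem 4.** *Fix $\varphi$, a budget $k$ for which $\rho_\varphi(k)$ is defined, $\epsilon\in(0,1)$, and any common bound $B(e)\ge1$. Let $n$ be a sufficiently large multiple of $k$. Every randomized one pass algorithm with expected ratio at least $\rho_\varphi(k)+\epsilon$ needs more than $\epsilon^2n/(64k^3)$ bits. This holds on $\varphi$-instances with $n$ items, unit weights, identifiers of $O(\log n)$ bits and $O_{\varphi,k,\epsilon}(\log n)$ targets.*

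*Proof.* We may assume $\rho_\varphi(k)+\epsilon\le1$. Take a planted process with denominator $y$ and largest selection value $y'$, where $y'/y\le\rho_\varphi(k)+\epsilon/4$.

*The instance.* Give each of $m$ targets an independent copy of the process. Write $\boldsymbol X_i,\boldsymbol Y_i$ for the resulting vectors over the targets. Layer $i$ of the stream has $\nu=n/k$ items. One of them, at a uniformly random position $t_i$, is *planted* and has column $\boldsymbol Y_i$. The others are *decoys*, whose types are drawn independently from the entries of $\boldsymbol X_i$. The identifier of an item consists of its position and an independent uniform tag in $[n]$. Let $G_i$ be the column and tag of the planted item.

A feasible vector supported on decoys defines a selection. Its objective value is a sum of $m$ independent terms in $[0,1]$, each of mean at most $y'$. There are at most $(n+1)^k$ such vectors.

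Put $\zeta=\epsilon y/16$. By Hoeffding's inequality, a suitable $m=O_{\varphi,k,\epsilon}(\log n)$ ensures the following with probability at least $1-\epsilon/8$: all these vectors have value at most $m(y'+\zeta)$, while one copy of each planted item gives at least $m(y-\zeta)$. In that event, an output with no planted item has ratio at most $\rho_\varphi(k)+\epsilon/2$.

*The planted items are forgotten.* Fix the coins of an algorithm with $S\le\epsilon^2\nu/(64k^2)$ bits, and let $M_i$ be its state after layer $i$. In *experiment $i$*, the planted items of layers $1,\dots,i$ are replaced by fresh decoys with fresh tags. All of $G_1,\dots,G_k$ are still sampled.

Compare experiments $i-1$ and $i$, and condition on $\Gamma=(\boldsymbol X_1,\dots,\boldsymbol X_i,M_{i-1})$. In both experiments $M_{i-1}$ is computed from decoys alone. So by Definition 1, the conditional law of $G_i$ is that of a decoy in layer $i$.

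Hence, in experiment $i-1$, the column–tag pairs $T_1,\dots,T_\nu$ of layer $i$ are conditionally independent and identically distributed, and they are independent of $t_i$. Therefore
$$I(M_i;G_i\mid\Gamma)\le\frac1\nu\sum_{t=1}^{\nu}I(M_i;T_t\mid\Gamma)\le\frac S\nu .$$
In experiment $i$, the variables $M_i$ and $G_i$ have the same conditional marginals and are conditionally independent. By Pinsker's inequality, the two laws of $(\Gamma,G_i,M_i)$ have total variation distance at most $\sqrt{S/\nu}$.

Given $(\Gamma,G_i,M_i)$, the law of the remaining $\boldsymbol X$'s and $G$'s depends only on $(\boldsymbol X_1,\dots,\boldsymbol X_i,G_i)$, and it is the same in both experiments. The later layers are also generated in the same way. So the distance bound carries over to the joint law of the output and $(G_1,\dots,G_k)$.

In experiment $k$ the planted tags are independent of the stream. The output has at most $k$ identifiers, so it contains one of these tags with probability at most $k^2/n$. On the real instance, which is experiment $0$, this probability is at most
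$$k^2/n+k\sqrt{S/\nu}\le\epsilon/4 .$$
The expected ratio is thus at most $\rho_\varphi(k)+\epsilon/2+\epsilon/8+\epsilon/4<\rho_\varphi(k)+\epsilon$. Averaging over the coins completes the proof. ∎

For large $k$ we have $\rho_\varphi(k)\le\rho_\varphi+\epsilon/2$, which gives the lower bound stated in the introduction.

On the instances above, the algorithm of Theorem 3 uses $o(n)$ bits for fixed $k$. Its ratio is therefore at most $\rho_\varphi(k)$. It follows that the upper limit in Definition 2 is a limit:
$$\rho_\varphi=\lim_{k\to\infty}\rho_\varphi(k).\tag{8}$$

## 7 The Ratio of Some Non-submodular Functions

A univariate $\varphi$ is *S-shaped* if its increments are first nondecreasing and then nonincreasing.

**Theorem 5.** *Let $\varphi:\mathbf Z_+^d\to[0,1]$ be monotone and nonzero with $\varphi(\mathbf 0)=0$.*

1. *$\rho_\varphi>0$ if and only if $\varphi$ vanishes on every vector supported on inert types.*
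2. *If $d=1$ and $\varphi$ is S-shaped, then $\rho_\varphi\ge1/2$.*
3. *If $\varphi(z)=\mathbf 1[z\ge R]$ for an integer $R\ge1$, then $\rho_\varphi=1/2$.*

*Proof.* By Theorem 4, a lower bound on $\rho_\varphi$ follows from any algorithm for $B(e)=k$ that uses $o(n)$ bits on the instances of that theorem.

**1.** Suppose that $\varphi(\boldsymbol z)>0$ for some $\boldsymbol z$ supported on inert types. With probability $p$, let the first $\|\boldsymbol z\|_1$ of the $Y_i$ list the types of $\boldsymbol z$. All other $Y_i$, and all $Y_i$ in the complementary event, are $0$. Let $X_i$ be the law of $Y_i$. The denominator is $p\varphi(\boldsymbol z)$. A selection needs two nonzero draws to gain anything, so its value is at most $k^2p^2$. Letting $p\to0$ gives $\rho_\varphi=0$.

Otherwise, choose $R$ and $\theta>0$ with $\varphi(R\chi_a)\ge\theta$ for all active $a$. For $S\subseteq E$, let $g(S)$ be the weight of the targets at which some item of $S$ has an active type. Then $g$ is a coverage function, $f(\boldsymbol x)\le g(\operatorname{supp}\boldsymbol x)$, and $R$ copies of each item of $S$ have value at least $\theta g(S)$. Running the $(1/2-\epsilon)$-approximation of [3] on $g$ with budget $\lfloor k/R\rfloor$ shows that $\rho_\varphi\ge\theta/(2R)$.

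**2.** The quotient $\varphi(z)/z$ is nondecreasing on the convex part of $\varphi$ and tends to $0$. So it has a maximizer $c$ in the concave part. Replacing $\varphi$ by its chord on $[0,c]$ gives a concave majorant that agrees with $\varphi$ at $0$ and from $c$ on. For every multiple $t$ of $c$ and every $z\ge0$,
$$\varphi(z)\le\varphi(t)+\frac zc\big(\varphi(t+c)-\varphi(t)\big).\tag{9}$$
Indeed, for $z\ge c$ the right side is at least $\varphi(t+z)$, by concavity of the majorant. For $z\le c$ it is at least $(z/c)\varphi(c)$.

Add bundles of $c$ copies of the arriving item for as long as the budget permits and a bundle gains at least $c\,OPT/(2k)$. If the budget runs out, the value is at least $(1-c/k)OPT/2$. Otherwise, since bundle gains never increase, all of them are below the threshold at the final vector $\boldsymbol y$. Summing (9) over the targets then gives $OPT\le f(\boldsymbol y)+OPT/2$.

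By (9) with $t=0$, the best single bundle estimates $OPT$ within a factor $k$. So $OPT$ can be guessed as in [3], with an arbitrarily small loss.

**3.** By part 2 and (8), it suffices to give arbitrarily long processes with ratio at most about $1/2$. Fix $\eta\in(0,1)$ and integers $N\ge2$, $T\ge1$ and $Q\ge R$. Let $k=N^TQ$, and arrange the layers in a complete $N$-ary tree of intervals of depth $T$.

Choose a uniform depth in $\{0,\dots,T-1\}$ and a uniform interval $I$ of that depth. The target starts alive and passes through the $N$ children of $I$ in order. If it is alive at the start of a child $I'$, then $X_i(1)=R\eta/|I'|$ for all $i\in I'$. With probability $\eta$ it then dies at the end of $I'$, in which case $R$ uniformly random distinct layers of $I'$ get $Y_i=1$. All other $X_i(1)$ and $Y_i$ are $0$. This is a planted process with denominator $1-(1-\eta)^N$.

Fix a selection, with multiplicities at most $R$. For an interval $I$, define $\boldsymbol y_I\in\mathbf R_+^R$ by letting $y_I(x)$ be $x/|I|$ times the number of entries $(i_l,x_l)$ with $i_l\in I$ and $x_l=x$. Each $\boldsymbol y_I$ is the average of the vectors of its children, and $\mathbb E\|\boldsymbol y_I\|_1\le1$.

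As $Q\to\infty$, the numbers of nonzero draws of multiplicity $x$ in a child $I'$ entered alive become independent Poisson variables with means $R\eta\,y_{I'}(x)/x$. The total variation error is at most $k(R\eta/Q)^2\to0$. So, up to $o(1)$, the value of the selection is the expectation of a fixed continuous function $\Psi$, with values in $[0,1]$, of the vectors of the $N$ children of $I$.

Let $\Phi(\boldsymbol y)=\sum_xe^{-y(x)}$. The average of $\Phi$ over the children of $I$, minus $\Phi(\boldsymbol y_I)$, is nonnegative by convexity. Its expectation is at most $R/T$, by telescoping over the depths.

For any $C$, we have $\|\boldsymbol y_I\|_1\le C$ with probability at least $1-1/C$. The vectors of the children then lie in a bounded set, on which $\Phi$ is strongly convex and $\Psi$ is uniformly continuous. So as $T\to\infty$, uniformly over selections, we may replace the vectors of all the children by $\boldsymbol y_I$ at a cost of $o(1)$.

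It remains to bound $\Psi(\boldsymbol y,\dots,\boldsymbol y)$. Put $\Lambda=\|\boldsymbol y\|_1$, and give each child duration $\eta$. While the target is alive, its count is a compound Poisson process $z_t$ with $\mathbb Ez_t=R\Lambda t$. Then $e^{-t}(\Lambda+z_t/R)$ is a nonnegative supermartingale. If $t^*$ is the first time at which $z_t\ge R$, optional stopping gives $\mathbb Ee^{-t^*}\le\Lambda/(\Lambda+1)$.

The lifetime of the target is independent of this process, and it is at least $t$ with probability at most $e^{\eta-t}$. Hence
$$\Psi(\boldsymbol y,\dots,\boldsymbol y)\le e^\eta\frac{\Lambda}{\Lambda+1}.$$
Since $\mathbb E\Lambda\le1$, Jensen's inequality gives
$$\rho_\varphi\le\frac{e^\eta}{2\,(1-(1-\eta)^N)} .$$
Let $N\to\infty$ and then $\eta\to0$. ∎

Part 3 also shows why Theorem 3 needs a condition on the box. Let $\varphi(z)=\mathbf 1[z\ge R]$ with $R\ge2$, and let $B(e)=R-1$. In the proof of Theorem 4, only selections with multiplicities below $R$ now arise, and these need two nonzero draws to gain anything. The process from part 1, with $z=R$, then rules out every positive ratio in $o(n)$ bits. Allowing one more copy of each item raises the optimal ratio for large $k$ from $0$ to $1/2$.
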